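\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amsthm,amssymb,booktabs,natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nuc}{\mathrm{nuc}}

\title{The Optimal Complexity of Finding Stationary Points of Star-Convex Functions in Euclidean and Spectral Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

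\begin{abstract}
Star-convexity is a common model of benign non-convexity in deep learning, including in the theory of the Muon optimizer. For reducing the function value in Euclidean space, it is as good as convexity. We show that it is polynomially worse for reducing the gradient, and we determine by how much. In Euclidean space, the optimal number of stochastic gradients needed to find an $\eps$-stationary point of a smooth star-convex function is $\Theta(\eps^{-2/3}+\sigma^2\eps^{-8/3})$. With a Lipschitz Hessian, it is $\Theta(\eps^{-7/12}+\sigma^2\eps^{-7/3})$. Both results are tight in all parameters up to absolute constants, and for $\sigma>0$ the lower bounds cover all randomized algorithms. The exponents $8/3$ and $7/3$ are attained in every norm, which improves the $\eps^{-3}$ bound of \citet{kovalev} and settles the unconstrained case left open there. For smooth functions in the spectral norm, we find the complexity for every number of matrix rows, up to a logarithm in a lower-order term. All lower bounds come from one construction, which hides a hard non-convex function inside a star-convex one.
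\end{abstract}

\section{Introduction}

The losses of neural networks are not convex, but there is evidence that they behave like star-convex functions along the training path \citep{kleinberg,zhou19}. Star-convexity has therefore become a standard assumption in the analysis of Muon \citep{jordan} and related non-Euclidean methods \citep{kovalev,demidovich}. In this paper, we ask how much this assumption helps in finding stationary points. We consider the problem
\begin{equation}\label{eq:main}
\min_{x\in\cX} f(x),
\end{equation}
where $\cX$ is a finite-dimensional space with Euclidean norm $\norm{\cdot}_2$ and a second norm $\norm{\cdot}$, whose dual is $\norm{\cdot}_*$. A point $x$ is \emph{$\eps$-stationary} if $\norm{\nabla f(x)}_*\le\eps$. Our setting is that of \citet{kovalev} with zero regularizer.

\textbf{Stochastic gradient estimator.} A query at $x$ returns $g(x;\xi)$ for a fresh sample $\xi$, where
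\begin{equation}\label{A1}
\E g(x;\xi)=\nabla f(x),\qquad \E\norm{g(x;\xi)-\nabla f(x)}_2^2\le\sigma^2,\qquad \sigma>0.\tag{A1}
\end{equation}
We fix $\rho$ with $\norm{\cdot}_*\le\rho\norm{\cdot}_2$. The main example is $\cX=\R^{r\times n}$, $r\le n$, with the spectral norm $\norm{\cdot}_\op$, the dual nuclear norm $\norm{\cdot}_\nuc$, and $\rho=\sqrt r$. The case $r=1$ is Euclidean.

\textbf{First- and second-order smoothness.} For all $x,x',v\in\cX$,
\begin{equation}\label{A2}
\norm{\nabla f(x)-\nabla f(x')}_*\le L\norm{x-x'},\qquad
\norm{(\nabla^2f(x)-\nabla^2f(x'))v}_*\le H\norm{x-x'}\norm{v}.\tag{A2}
\end{equation}
The value $H=\infty$ means that second derivatives are not assumed to exist.

\textbf{Star-convexity.} There is a minimizer $x^*$ with $\norm{x^*}\le D$ such that
\begin{equation}\label{A3}
f(\beta x^*+(1-\beta)x)\le\beta f(x^*)+(1-\beta)f(x)\quad\text{for all }x\in\cX,\ \beta\in[0,1].\tag{A3}
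\end{equation}
Equivalently, $\ip{\nabla f(x)}{x-x^*}\ge f(x)-f^*$ for all $x$, where $f^*=f(x^*)$. \citet{np} require this for every minimizer. Our hard functions have a unique minimizer, so the distinction does not matter.

\textbf{Complexity.} The \emph{complexity} is the least $K$ such that, in every dimension $n$, some randomized algorithm with at most $K$ queries returns an $\eps$-stationary point with probability at least $2/3$ whenever \eqref{A1}--\eqref{A3} hold. The algorithm knows the parameters, and its queries are unrestricted. We use a radius $\eta$ and three dimensionless ratios:
\begin{equation}\label{eq:params}
\eta=\max\Big\{\frac{\eps}{L},\sqrt{\frac{\eps}{H}}\Big\},\qquad
\kappa=\frac D\eta,\qquad a=\frac{L\eta}{\eps}\ge1,\qquad S=\frac{\rho^2\sigma^2}{\eps^2}.
\end{equation}
If $H=\infty$, then $\kappa=LD/\eps$ and $a=1$. In formal statements, $\cO$, $\Omega$ and $\Theta$ hide only absolute constants.

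\subsection{Main Motivation: What Does Star-Convexity Buy?}

\citet{kovalev} proved a $1/\eps^4$ bound for Muon on non-convex functions and a $1/\eps^3$ bound, with weight decay, on star-convex functions. The first bound concerns the gradient and the second concerns the function gap, so they are not directly comparable. Appendix~A.3 of that paper notes that $1/\eps^3$ also holds for the gradient on a bounded domain, and leaves problem~\eqref{eq:main} open.

Behind this lies a basic question. For the function gap in Euclidean space, star-convex functions admit the same optimal rates as convex ones \citep{hinder,wang}. For the gradient, the convex complexity is $\sqrt{LD/\eps}+\sigma^2/\eps^2$ up to logarithms \citep{nesterov12,allenzhu,foster}. The methods in these papers add quadratic regularizers, which can destroy star-convexity. \emph{Is this a limitation of the methods, or are star-convex functions really harder?} To our knowledge, the only lower bounds available so far are those inherited from convex functions.

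\subsection{Summary of Contributions and Related Work}

\textbf{Optimal complexity in Euclidean space.} We prove that the complexity is
\[
\Theta\bigg(\Big(\frac D\eta\Big)^{2/3}\Big(\sqrt{\frac{L\eta}{\eps}}+\frac{\sigma^2}{\eps^2}\Big)\bigg)
\]
(Corollary~\ref{cor:euclid}). Star-convexity is thus polynomially separated from convexity in both terms, even with a Lipschitz Hessian; see Table~\ref{tab}.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Function class & Lipschitz gradient & Lipschitz gradient and Hessian\\
\midrule
Convex (up to logarithms) & $\eps^{-1/2}+\sigma^2\eps^{-2}$ & $\eps^{-1/2}+\sigma^2\eps^{-2}$\\
\textbf{Star-convex (this paper)} & $\eps^{-2/3}+\sigma^2\eps^{-8/3}$ & $\eps^{-7/12}+\sigma^2\eps^{-7/3}$\\
Non-convex (bounded initial gap) & $\eps^{-2}+\sigma^2\eps^{-4}$ & $\eps^{-7/4}+\sigma^2\eps^{-7/2}$\\
\bottomrule
\end{tabular}
\caption{Optimal complexity of finding an $\eps$-stationary point in Euclidean space.}\label{tab}
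\end{table}

\textbf{Optimal complexity in the geometry of Muon.} In every norm,
\[
\cO\bigg(\frac{LD}{\eps}+\frac{LD\rho\sigma}{\eps^2}+\frac{(LD)^{2/3}\rho^2\sigma^2}{\eps^{8/3}}\bigg)
\]
queries suffice, and the spectral norm shows that none of the three terms can be removed. For this norm, we obtain bounds for every number of rows $r$. They match in the leading term and differ by $\cO(\sqrt{1+\ln r})$ in the rest (Corollary~\ref{cor:spectral}).

\textbf{Star-convexity helps only through the function gap.} The optimal strategy is to reduce the function gap and then run a general non-convex method. If $D$ is unbounded and only the initial gap is controlled, star-convex functions are as hard as arbitrary non-convex ones (Corollary~\ref{cor:gap}).

\textbf{Related work.} The two-phase strategy is due to \citet{nesterov12}; see also \citet{allenzhu}. \citet{jin} used it to obtain Euclidean upper bounds with exponents $2/3$ and $8/3$ for quasar-convex functions, which include star-convex ones. Our upper bounds combine known techniques, credited in Section~\ref{sec:upper}. The main contribution is the lower bound. It builds on the non-convex chain of \citet{carmon}, the Bernoulli oracle of \citet{arjevani}, and the convex chains of \citet{nesterov18} and \citet{guzman}. It also uses the idea of inserting quadratic blocks into a chain, which underlies the sharp $\eps^{-7/4}$ lower bounds of \citet{zhou26} and \citet{zhang}. The new ingredient is Lemma~\ref{lem:gate}, which joins a convex and a non-convex instance into one star-convex function.

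\section{Two-Phase Algorithms}\label{sec:upper}

\subsection{First Phase: Reducing the Function Gap}

For a general norm, let $\Pi$ be the Euclidean projection onto $\{v:\norm v\le D\}$. Starting from $x_1=v_0=0$, iterate
\begin{equation}\label{eq:decay}
v_k=\Pi\big(v_{k-1}-\theta k\,g(x_k;\xi_k)\big),\qquad x_{k+1}=(1-\beta_k)x_k+\beta_kv_k,\qquad\beta_k=\tfrac{2}{k+1}.
\end{equation}
In the spectral norm, this resembles Muon with weight decay, with singular values clipped instead of equalized. It is a variant of the anytime averaging of \citet{cutkosky19}.

In Euclidean space, we use the continuized acceleration of \citet{even}, which \citet{wang} extended to quasar-convex functions. Start from $x=z=0$ at time $t=0$. Between the arrivals of a unit-rate Poisson process, keep $z$ fixed and let $\dot x=(2/t)(z-x)$. At an arrival time $t$, query $g=g(x;\xi)$ and set
\begin{equation}\label{eq:cont}
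x\leftarrow x-\theta g,\qquad z\leftarrow z-\tfrac12\theta t\,g.
\end{equation}

\begin{theorem}\label{thm:gap}
Let \eqref{A1}--\eqref{A3} hold.
\begin{enumerate}
\item[(i)] With $\theta=\rho D/(\sigma K^{3/2})$, the iterations~\eqref{eq:decay} satisfy
\[
\E f(x_{K+1})-f^*\le\frac{8LD^2}{K}+\frac{2\rho\sigma D}{\sqrt K}.
\]
\item[(ii)] In Euclidean space, run~\eqref{eq:cont} until time $K$ with $\theta=\min\{1/L,\,D/(\sigma K^{3/2})\}$. This takes $K$ queries in expectation, and
\[
\E f(x)-f^*\le\frac{2LD^2}{K^2}+\frac{3\sigma D}{\sqrt K}.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{proof:gap}.

\subsection{Second Phase: Reducing the Gradient}

This phase does not use star-convexity. Parts (i) and (iii) below are minibatch versions of the trust-region methods of \citet{kovalev}, the latter with the extrapolation of \citet{cm}. Part (ii) is an extragradient version of the online-to-non-convex conversion \citep{cmo}; its rate is due to \citet{patitucci}. The methods and proofs are in Appendix~\ref{proof:grad}.

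\begin{theorem}\label{thm:grad}
Let \eqref{A1} and \eqref{A2} hold. Let $x_0$ be a random point with $\E f(x_0)-\inf f\le J\eps\eta$ for an integer $J\ge1$. Then a point $\hat x$ with $\E\norm{\nabla f(\hat x)}_*\le16\eps$ can be found using
\begin{enumerate}
\item[(i)] $\cO(J(1+S))$ queries in any norm, if $a=1$;
\item[(ii)] $\cO(J(\sqrt a+S))$ queries in Euclidean space;
\item[(iii)] $\cO((J+\sqrt a)(a+S))$ queries in any norm.
\end{enumerate}
\end{theorem}

\section{Lower Bound for Star-Convex Functions}

\subsection{Hiding a Non-Convex Function behind a Convex One}

Fix a non-decreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$.

\begin{lemma}\label{lem:gate}
Let $q\ge0$ be convex and differentiable with $q(x^*)=0$. Let $\gamma$ be a linear functional such that $\gamma(x^*)\ge1$ and
\begin{equation}\label{eq:slack}
\ip{\nabla q(x)}{x-x^*}-q(x)\ge B\quad\text{whenever }\gamma(x)\le1.
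\end{equation}
Let $Q$ be a positive semidefinite quadratic form, and let $h\ge0$ be differentiable with $h(y)-\ip{\nabla h(y)}{y}\le B$ for all $y$. Then
\begin{equation}\label{eq:phi}
\phi(x,y)=q(x)+Q(y)+\big(1-\Psi(\gamma(x))\big)h(y)
\end{equation}
is non-negative, vanishes at $(x^*,0)$, and is star-convex about this point.
\end{lemma}

The proof is in Appendix~\ref{proof:gate}. We call $q$ the \emph{key}. Suppose that an algorithm cannot find the direction of $\gamma$ within its budget. Then it only sees the separable function $q(x)+Q(y)+h(y)$, and it must find a stationary point of the non-convex function $Q+h$. The slack $B$ that a key can provide is of the order of the function gap that survives the budget. This is why the two-phase strategy cannot be improved.

\subsection{The Lower Bound}

Let $\ell=1+\ln r$. The following quantity matches the gap in Theorem~\ref{thm:gap}:
\begin{equation}\label{eq:DeltaK}
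\Delta_K=\max\bigg\{\frac{\rho\sigma D}{\sqrt K},\ \frac{LD^2}{K^2},\ \frac{LD^2}{\ell K(1+K/r)}\bigg\},
\end{equation}
where the third term is included only if $H=\infty$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Consider $\R^{r\times n}$ with the spectral norm and $\rho=\sqrt r$. Let an integer $K\ge1$ satisfy
\begin{equation}\label{eq:cond}
C\Big(1+\frac{K}{\sqrt a+S}\Big)\le\min\Big\{\frac{\Delta_K}{\eps\eta},\ \kappa^2\Big\},
\end{equation}
and let $n$ be sufficiently large. Then, for every randomized algorithm with $K$ queries, there are $f$ and $g$ satisfying \eqref{A1}--\eqref{A3} for which the output is $\eps$-stationary with probability at most $2/5$. The minimizer of $f$ is unique. If the first term attains the maximum in~\eqref{eq:DeltaK}, then also $f(0)-f^*\le C\eps\eta(1+K/(\sqrt a+S))$.
\end{theorem}
The proof is in Appendix~\ref{proof:lower}.

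\section{Optimal Complexities}

The next three results follow from Theorems~\ref{thm:gap}--\ref{thm:lower}, as shown in Appendix~\ref{proof:cor}. In the first two, $\kappa$ is assumed to exceed a sufficiently large absolute constant.

\begin{corollary}\label{cor:euclid}
In Euclidean space, the complexity is $\Theta(\kappa^{2/3}(\sqrt a+S))$. Explicitly, it is
\begin{align*}
&\Theta\bigg(\frac{(LD)^{2/3}}{\eps^{2/3}}+\frac{(LD)^{2/3}\sigma^2}{\eps^{8/3}}\bigg)&&\text{if }H\ge L^2/\eps,\\
&\Theta\bigg(\frac{L^{1/2}H^{1/12}D^{2/3}}{\eps^{7/12}}+\frac{H^{1/3}D^{2/3}\sigma^2}{\eps^{7/3}}\bigg)&&\text{if }H\le L^2/\eps.
\end{align*}
\end{corollary}

\begin{corollary}\label{cor:spectral}
\begin{enumerate}
\item[(i)] If $H=\infty$, then $\cO(\kappa\sqrt{1+S}+\kappa^{2/3}S)$ queries suffice in every norm.
\item[(ii)] Let $H=\infty$ and $K_r=\min\{\kappa\sqrt{1+S},\,(r\kappa^2(1+S))^{1/3}\}$. In the spectral norm with $r$ rows, the complexity is
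\[
\cO\big(K_r+\kappa^{2/3}S\big)\qquad\text{and}\qquad\Omega\big(K_r/\sqrt\ell+\kappa^{2/3}S\big).
\]
\item[(iii)] If $H<\infty$ and $\eps$ is sufficiently small in terms of $L,H,D,\rho\sigma$, then $\cO(H^{1/3}D^{2/3}\rho^2\sigma^2\eps^{-7/3})$ queries suffice in every norm. In the spectral norm, this is optimal up to an absolute constant for every $r$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:gap}
In Euclidean space, replace the condition $\norm{x^*}\le D$ by $f(0)-f^*\le\Delta$, where $\Delta/(\eps\eta)$ exceeds a sufficiently large absolute constant. Then the complexity is $\Theta\big(\frac{\Delta}{\eps\eta}(\sqrt a+S)\big)$, with or without star-convexity.
\end{corollary}

Two consequences are worth noting. For $r\ge\kappa\sqrt{1+S}$, parts (i) and (ii) of Corollary~\ref{cor:spectral} agree up to $\sqrt\ell$, so the spectral norm is essentially the hardest norm. Also, evidence that a loss is star-convex does not justify convex rates for its gradient norm. Such rates require a stronger assumption.

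\appendix

\section{Additional Discussions}

\textbf{Exact gradients.} Theorem~\ref{thm:lower} allows arbitrarily small $\sigma>0$. For $\sigma=0$, its construction gives the same bound for deterministic algorithms, even with exact function values, but without uniqueness of the minimizer. In the notation of Appendix~\ref{proof:lower}, take $\mu=0$ and $p_1=p_2=1$. Choose each column of $\mU$ when it is revealed, orthogonal to the earlier columns and to the rows of all queries so far. Choose the remaining columns orthogonal to the rows of the output as well. Then all hidden coordinates vanish exactly, and Lemma~\ref{lem:cut} applies to the output.

\textbf{What remains open.} We do not close the $\sqrt\ell$ gap in Corollary~\ref{cor:spectral}(ii), and we do not determine the lower-order terms in Corollary~\ref{cor:spectral}(iii). The lower bounds need large $n$. They concern the oracle~\eqref{A1} and do not cover stronger oracles, such as those used for variance reduction.

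\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{proof:gap}

\textbf{(i)} Put $A_k=k(k+1)/2$, $\delta_k=f(x_k)-f^*$, $g_k=g(x_k;\xi_k)$ and $\zeta_k=g_k-\nabla f(x_k)$. Then
\begin{align*}
A_k\delta_{k+1}
&\overset{(a)}\le A_k\delta_k+k\ip{\nabla f(x_k)}{v_k-x_k}+4LD^2\\
&\overset{(b)}\le A_{k-1}\delta_k+k\ip{\nabla f(x_k)}{v_k-x^*}+4LD^2,
\end{align*}
where (a) uses \eqref{A2}, $\norm{v_k-x_k}\le2D$ and $A_k\beta_k^2\le2$, and (b) uses \eqref{A3}. The optimality condition of the projection and Young's inequality give
\begin{align*}
2\theta k\ip{g_k}{v_k-x^*}&\le\norm{v_{k-1}-x^*}_2^2-\norm{v_k-x^*}_2^2-\norm{v_k-v_{k-1}}_2^2,\\
-2\theta k\ip{\zeta_k}{v_k-x^*}&\le-2\theta k\ip{\zeta_k}{v_{k-1}-x^*}+\theta^2k^2\norm{\zeta_k}_2^2+\norm{v_k-v_{k-1}}_2^2.
\end{align*}
Also $\norm{x^*}_2\le\rho D$, because $\norm{x^*}_2^2\le\norm{x^*}\norm{x^*}_*$. Summing over $k$ and taking expectations yields
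\[
A_K\E\delta_{K+1}\le4LD^2K+\frac{\rho^2D^2}{2\theta}+\frac{\theta\sigma^2K^3}{2}=4LD^2K+\rho\sigma DK^{3/2}.
\]
It remains to use $A_K\ge K^2/2$.

\textbf{(ii)} Put $A(t)=\theta t^2/4$, so that $\dot A^2=\theta A$, and let $\mathcal E=A(f(x)-f^*)+\frac12\norm{z-x^*}_2^2$. Between arrivals, \eqref{A3} gives
\[
\dot{\mathcal E}=\dot A\big(f(x)-f^*+\ip{\nabla f(x)}{z-x}\big)\le\dot A\ip{\nabla f(x)}{z-x^*}.
\]
At an arrival, the conditional mean of the change in $\mathcal E$ is at most
\begin{multline*}
-\theta A\norm{\nabla f(x)}_2^2-\dot A\ip{\nabla f(x)}{z-x^*}+\tfrac12(L\theta^2A+\dot A^2)\big(\norm{\nabla f(x)}_2^2+\sigma^2\big)\\
\le-\dot A\ip{\nabla f(x)}{z-x^*}+\theta A\sigma^2,
\end{multline*}
since $L\theta\le1$. All these quantities are integrable on $[0,K]$: each arrival increases the conditional mean of $1+\max\{\norm x_2,\norm z_2\}^2$ by a bounded factor, and the number of arrivals is Poisson. Since arrivals have unit rate, the two bounds add up to
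\[
\E\mathcal E(K)\le\frac{D^2}{2}+\int_0^K\theta A(t)\sigma^2\,dt=\frac{D^2}{2}+\frac{\theta^2\sigma^2K^3}{12}.
\]
Hence $\E f(x)-f^*\le2D^2/(\theta K^2)+\theta\sigma^2K/3$, and the choice of $\theta$ gives the claim.\qed

\subsection{Proof of Theorem~\ref{thm:grad}}\label{proof:grad}

Let $g_b(x)$ denote the mean of $b$ fresh stochastic gradients at $x$.

\textbf{(i)} Take $b=\lceil S\rceil$, so that $\E\norm{g_b(x)-\nabla f(x)}_*\le\eps$. The step $x_{k+1}\in\argmin_{\norm{x-x_k}\le\eta}\ip{g_b(x_k)}{x}$ satisfies
\[
f(x_{k+1})\le f(x_k)-\eta\norm{\nabla f(x_k)}_*+2\eta\norm{g_b(x_k)-\nabla f(x_k)}_*+\tfrac12L\eta^2.
\]
As $L\eta=\eps$, a uniformly random point among $x_0,\dots,x_{J-1}$ has expected gradient norm at most $4\eps$.

\textbf{(ii)} By (i), we may assume $a>1$, so that $H\eta^2=\eps$. Let $M=\lceil\sqrt a\rceil$, $b=\lceil S/M\rceil$ and $\delta=\eta/M$. Let $\Pi$ now be the projection onto the ball of radius $\delta$. We run $J$ epochs. Each starts at the current point $x_1$ with $u_1=0$ and performs, for $k=1,\dots,M$,
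\begin{gather*}
g_k'=g_b(x_k+u_k/2),\qquad v_k=\Pi(u_k-g_k'/L),\qquad w_k=x_k+v_k/2,\\
g_k=g_b(w_k),\qquad u_{k+1}=\Pi(u_k-g_k/L),\qquad x_{k+1}=x_k+v_k.
\end{gather*}
For every $u$ with $\norm u_2\le\delta$, the extragradient inequality \citep{nemirovski} reads
\[
\ip{g_k}{v_k-u}\le\tfrac L2\big(\norm{u_k-u}_2^2-\norm{u_{k+1}-u}_2^2\big)+\tfrac1{2L}\norm{g_k-g_k'}_2^2-\tfrac L2\norm{v_k-u_k}_2^2.
\]
Since $\E\norm{g_k-g_k'}_2^2\le\frac34L^2\E\norm{v_k-u_k}_2^2+6\sigma^2/b$, the last two terms together have mean at most $3\sigma^2/(bL)$. Sum over $k$ and take $u$ of length $\delta$ opposite to $\sum_kg_k$. This gives
\[
\E\sum_k\ip{g_k}{v_k}\le-\delta\,\E\norm[\Big]{\sum_k\nabla f(w_k)}_2+\delta\sigma\sqrt{\frac Mb}+\frac{L\delta^2}{2}+\frac{3M\sigma^2}{bL}.
\]
Let $\bar w$ be the mean of the points $w_k$. They all lie within distance $\eta$ of $\bar w$, so \eqref{A2} implies
\[
f(x_{k+1})-f(x_k)\le\ip{\nabla f(w_k)}{v_k}+\frac{H\delta^3}{24},\qquad
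\norm[\Big]{\nabla f(\bar w)-\frac1M\sum_k\nabla f(w_k)}_2\le\frac{H\eta^2}{2}.
\]
Since $\E\ip{g_k}{v_k}=\E\ip{\nabla f(w_k)}{v_k}$, we obtain
\begin{align*}
\E\norm{\nabla f(\bar w)}_2
&\le\frac{\E[f(x_1)-f(x_{M+1})]}{\eta}+\frac{\sigma}{\sqrt{bM}}+\frac{L\eta}{2M^2}+\frac{3M\sigma^2}{bL\eta}+H\eta^2\\
&\overset{(a)}\le\frac{\E[f(x_1)-f(x_{M+1})]}{\eta}+15\eps,
\end{align*}
where (a) uses $\sigma^2/b\le M\eps^2$ and $a\le M^2\le4a$. We return $\bar w$ from a uniformly random epoch. The number of queries is $2JMb\le2J(M+S)$.

\textbf{(iii)} Again assume $a>1$. Run Algorithm~3 of \citet{kovalev} with the oracle $g_b$, radius $\eta'$, momentum parameter $\alpha$, extrapolation $1/\alpha$ and no weight decay. Summing Lemma~4 and applying Lemma~8 of that paper, as in the proof of its Theorem~5, gives
\[
\frac1T\sum_{k=1}^T\E\norm{\nabla f(x_k)}_*\le\frac{J\eps\eta}{\eta'T}+\frac{7L\eta'}{2}+\frac{H\eta'^2}{\alpha^2}+\frac{2\rho\sigma}{\alpha T\sqrt b}+2\rho\sigma\sqrt{\frac\alpha b}.
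\]
Choose $\eta'=\eta/a$, $\alpha=1/a$, $b=\lceil S/a\rceil$ and $T=\lceil a(J+\sqrt a)\rceil$. The right-hand side is then at most $10\eps$, and $bT=\cO((J+\sqrt a)(a+S))$.\qed

\subsection{Proof of Lemma~\ref{lem:gate}}\label{proof:gate}

Clearly $\phi\ge0$ and $\phi(x^*,0)=0$. Direct differentiation gives
\begin{align*}
\ip{\nabla\phi(x,y)}{(x-x^*,y)}-\phi(x,y)
&=\big[\ip{\nabla q(x)}{x-x^*}-q(x)\big]+Q(y)\\
&\quad+\Psi'(\gamma(x))\big(\gamma(x^*)-\gamma(x)\big)h(y)\\
&\quad-\big(1-\Psi(\gamma(x))\big)\big[h(y)-\ip{\nabla h(y)}{y}\big].
\end{align*}
The first two terms are non-negative. So is the third, because $\Psi'(\gamma(x))\ne0$ implies $\gamma(x)\le1\le\gamma(x^*)$. The last term vanishes if $\gamma(x)\ge1$. Otherwise it is at least $-B$, and the first term is at least $B$ by~\eqref{eq:slack}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{proof:lower}

A function is a \emph{zero-chain} if, for every $j\ge0$, its gradient at a point supported on the first $j$ coordinates is supported on the first $j+1$ coordinates. The first lemma provides the non-convex part of the instance. This lemma and the next two are proved after the main argument.

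\begin{lemma}\label{lem:chain}
For integers $N,M\ge1$, there are a positive semidefinite quadratic form $Q$ and a smooth function $h\ge0$ on $\R^{NM}$ with the following properties, where $B=C_0N$ for an absolute constant $C_0\ge1$.
\begin{enumerate}
\item[(a)] $h(y)+|\ip{\nabla h(y)}{y}|\le B$ and $\norm{\nabla h(y)}_2=\cO(\sqrt B)$. In the Euclidean norm, $\nabla^2h$ and $\nabla^3h$ are $\cO(1)$, and $\nabla^2Q$ is $\cO(M^2)$.
\item[(b)] $Q$ and $h$ are zero-chains. If $M=1$, then $Q=0$, and $|\partial_{j+1}h(y)|\le1$ whenever $y$ is supported on the first $j$ coordinates.
\item[(c)] If the last coordinate satisfies $|y_{\rm last}|<1$, then $\norm{\nabla(Q+h)(y)}_2>1/10$.
\end{enumerate}
\end{lemma}

\textbf{Normalization.} We first state a normalized claim. Let $a\ge1$, $D>0$, $\sigma>0$ and $S=r\sigma^2$. Of the two choices
\begin{equation}\label{eq:choice}
\begin{aligned}
M&=\lceil\sqrt a\rceil,& p_2&=1,& N&=\lfloor K/M\rfloor+1;\\
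M&=1,& p_2&=3/(3+S),& N&=\lfloor10Kp_2\rfloor+1,
\end{aligned}
\end{equation}
take the one with the smaller $N$. Then $N\le1+60K/(\sqrt a+S)$. Suppose that $B=C_0N$ satisfies $B\le D^2$ and one of
\begin{equation}\label{eq:cases}
\text{(I) }\ 44B\le D\sqrt{\frac SK},\qquad
\text{(II) }\ B\le\frac{aD^2}{K^2},\qquad
\text{(III) }\ B\le\frac{D^2}{\ell K(1+K/r)}.
\end{equation}
We will construct a random function $F$ and an oracle satisfying \eqref{A1} and \eqref{A3}. The gradient of $F$ will be $C_1a$-Lipschitz, and in cases (I) and (II) its Hessian will be $C_1$-Lipschitz, for an absolute constant $C_1\ge1$. The output of any algorithm will have $\norm{\nabla F}_\nuc\ge1/20$ with probability at least $3/5$.

This claim implies the theorem. Apply it with the same $a$, with $\kappa/(40C_1)$ in place of $D$, and with $\sigma/(40\eps)$ in place of $\sigma$. After division by $\eps\eta$, the terms of~\eqref{eq:DeltaK} are
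\begin{equation}\label{eq:terms}
\kappa\sqrt{S/K},\qquad a\kappa^2/K^2,\qquad\kappa^2/(\ell K(1+K/r)).
\end{equation}
So \eqref{eq:cond} with large $C$ gives $B\le D^2$ and the corresponding case of~\eqref{eq:cases}. Put $\beta=40C_1\eta$ and $f(\mX)=40\eps\beta F(\mX/\beta)$, and rescale the oracle accordingly. The Lipschitz constants of $f$ are at most $a\eps/\eta=L$ and $\eps/\eta^2\le H$, and the gradient threshold becomes $2\eps$. Finally, averaging over $F$ gives one fixed hard instance. From now on we use the normalized parameters.

\textbf{Placing coordinates in a matrix.} We read the variables $(x,y)$ of~\eqref{eq:phi} from a matrix $\mZ\in\R^{r\times m}$. Each coordinate has its own group of columns, called its \emph{level}. A \emph{thin} coordinate has one column and equals one entry of that column. A \emph{flat} coordinate has $r$ columns and equals the trace of this $r\times r$ block divided by $r$. All coordinates of $y$ are flat. Write $|\mZ|=\norm{\mZ}_2/\sqrt r$, so that $|\mZ|\le\norm{\mZ}_\op$. We use three facts about a vector $v$ of flat coordinates:
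\begin{itemize}
\item $\norm v_2\le|\mZ|$;
\item the matrix with blocks $v_j\mI_r$ and zeros elsewhere, called the \emph{lift} of $v$, has coordinates $v$ and spectral norm $\norm v_2$;
\item a partial derivative $c$ in a flat coordinate contributes the block $c\mI_r/r$ to the gradient, and this block has squared Euclidean norm $c^2/r$.
\end{itemize}

\begin{lemma}\label{lem:key}
Let $B\le D^2$, and let one of the cases~\eqref{eq:cases} hold. Then there are $q,\gamma,x^*$ satisfying the hypotheses of Lemma~\ref{lem:gate}, and a placement of $x$, with the following properties.
\begin{enumerate}
\item[(a)] Some $\mZ^*$ with coordinates $(x^*,0)$ has $\norm{\mZ^*}_\op\le D$. In the spectral norm, $\nabla q$ is $\cO(a)$-Lipschitz and $\gamma$ is $\cO(B^{-1/2})$-Lipschitz.
\item[(b)] In cases (I) and (II), $q$ is a quadratic function of flat coordinates with Hessian $\cO(a)$. In case (III), $\nabla q$ is bounded.
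\item[(c)] In case (I), $x$ is a single coordinate, $q(0)=4B$ and $|q'(0)|=8B/D$. In cases (II) and (III), $q$ is a zero-chain and $\gamma$ does not depend on $x_1,\dots,x_K$.
\end{enumerate}
\end{lemma}

Regard $\phi$ in~\eqref{eq:phi} as a function of $\mZ$. By Lemma~\ref{lem:gate}, it is star-convex about $\mZ^*$. By the product rule and parts (a) of Lemmas~\ref{lem:chain} and~\ref{lem:key}, the second and third derivatives of $(1-\Psi(\gamma(x)))h(y)$ are $\cO(1)$. Thus $\nabla\phi$ is $\cO(a)$-Lipschitz, and in cases (I) and (II), $\nabla^2\phi$ is $\cO(1)$-Lipschitz. By Lemma~\ref{lem:key}(b), there are $1\le\Lambda=\cO(a)$ and a finite number $V_0$ such that
\begin{equation}\label{eq:growth}
\phi(\mZ)\le\tfrac12\Lambda|\mZ|^2+V_0,\qquad\norm{\nabla\phi(\mZ)}_\nuc\le\Lambda|\mZ|+V_0.
\end{equation}

\textbf{Rotation and cutoff.} Let $\mU\in\R^{n\times m}$ be a uniformly random matrix with orthonormal columns, and let $\mX^*=\mZ^*\mU^\top$. Very large queries could reveal $\mU$, so we take a smooth maximum with a known quadratic. Put $\Gamma(u)=\int_0^u\Psi$ and $\omega(\mX)=\Lambda|\mX|^2-2V$, and define
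\begin{equation}\label{eq:F}
F(\mX)=\omega(\mX)+V\,\Gamma\Big(\frac{\phi(\mX\mU)-\omega(\mX)}{V}\Big)+\mu|\mX-\mX^*|^2.
\end{equation}
With $w=\Psi\big((\phi(\mX\mU)-\omega(\mX))/V\big)$, its gradient is
\begin{equation}\label{eq:gradF}
\nabla F(\mX)=w\nabla\phi(\mX\mU)\mU^\top+\tfrac2r(1-w)\Lambda\mX+\tfrac2r\mu(\mX-\mX^*).
\end{equation}
We call $\mX$ \emph{far} if $\Lambda|\mX|^2\ge6V$. If $V\ge V_0$, then $w=0$ at far points by~\eqref{eq:growth}.

\begin{lemma}\label{lem:cut}
Let $0\le\mu\le10^{-4}/B$, and let $V$ be sufficiently large, independently of $n$ and $\mU$. Then $F$ satisfies \eqref{A3} with minimizer $\mX^*$, which is unique if $\mu>0$, and $F(0)-F(\mX^*)\le\phi(0)+\mu D^2$. Its gradient is $\cO(a)$-Lipschitz, and in cases (I) and (II) its Hessian is $\cO(1)$-Lipschitz. Moreover, $\norm{\nabla F(\mX)}_\nuc\ge1/20$ if $\mX$ is far, or if the coordinates of $\mX\mU$ satisfy $\gamma(x)\le1/2$ and $|y_{\rm last}|<1$.
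\end{lemma}

We can now prove the claim. The remaining parameters are fixed in this order: a small $\mu>0$, a large $V$, a small $\tau>0$, and a large $n$. We require $\mu D^2\le1$, so that $F(0)-F(\mX^*)\le6B$ in case (I). After rescaling, this gives the last statement of the theorem.

\textbf{The oracle.} Given $\mX$, let $i$ be the last level of $x$ on which $\mX\mU$ has Euclidean norm greater than $\tau$, with $i=0$ if there is none. Define $j$ in the same way for $y$. Obtain $\tilde\mZ$ from $\mX\mU$ by zeroing the levels of $x$ after $i$ and the levels of $y$ after $j$. Put
\[
\tilde w=\Psi\Big(\frac{\phi(\tilde\mZ)-\omega(\mX)}{V}\Big),\qquad
\tilde\mG=\tilde w\nabla\phi(\tilde\mZ)\mU^\top+\tfrac2r\big((1-\tilde w)\Lambda+\mu\big)\mX,\qquad
\mG_0=\nabla F(\mX)-\tilde\mG.
\]
Let $\mG_1$ be the contribution of level $i+1$ of $x$ to $\tilde w\nabla\phi(\tilde\mZ)\mU^\top$, and let $\mG_2$ be that of level $j+1$ of $y$. A level that does not exist contributes zero. Let $p_0=1/(10K)$. Let $p_1=p_0$ in case (I) and $p_1=1$ otherwise. With independent $\xi_s\sim\mathrm{Bernoulli}(p_s)$, the oracle returns
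\begin{equation}\label{eq:oracle}
g(\mX;\xi)=\nabla F(\mX)+\sum_{s=0}^2\Big(\frac{\xi_s}{p_s}-1\Big)\mG_s.
\end{equation}
It is unbiased, and its variance is $\sum_s(1/p_s-1)\norm{\mG_s}_2^2$. Each summand is at most $\sigma^2/3$ at every point $\mX$:
\begin{itemize}
\item If $p_2<1$, then $M=1$. Lemma~\ref{lem:chain}(b) gives $\norm{\mG_2}_2^2\le1/r$, and $1/p_2-1=r\sigma^2/3$.
\item If $p_1<1$, we are in case (I). Then $\norm{\mG_1}_2^2/p_1\le640KB^2/(rD^2)\le\sigma^2/3$.
\item At far points, $w=\tilde w=0$ and $\mG_0=-2\mu\mX^*/r$. At other points, $\mX\mU$ and $|\mX|$ are bounded independently of $n$, and $\norm{\tilde\mZ-\mX\mU}_2\le\tau\sqrt m$. By uniform continuity, $\norm{\mG_0}_2\le2\mu D+o(1)$ as $\tau\to0$, uniformly in $\mX$, $\mU$ and $n$. So $\norm{\mG_0}_2^2\le p_0\sigma^2/3$ for small $\mu$ and $\tau$.
\end{itemize}

\textbf{The information argument.} Fix the random seed of the algorithm. We compare its real run with an ideal run that uses the same coins $\xi$. In the ideal run, all columns of $\mU$ are initially hidden. At each query, $i$, $j$ and $\tilde\mZ$ are computed from the levels revealed so far. Then the next level of $x$ is revealed if $\xi_1=1$, and the next level of $y$ is revealed if $\xi_2=1$. The answer is
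\begin{equation}\label{eq:ideal}
\tilde\mG+(\xi_1/p_1-1)\mG_1+(\xi_2/p_2-1)\mG_2,
\end{equation}
computed with all columns that are still hidden replaced by zero. We treat the output as query number $K+1$. Consider four events in the ideal run:
\begin{enumerate}
\item[(E1)] All $K$ coins $\xi_0$ are zero.
\item[(E2)] No level on which $\gamma$ depends is revealed.
\item[(E3)] The last level of $y$ is not revealed.
\item[(E4)] Each query $\mX$ is far or satisfies $\norm{\mX\mU'}_2\le\tau$, where $\mU'$ consists of the columns that are hidden when $\mX$ is chosen.
\end{enumerate}
Each event fails with probability at most $1/10$. For (E1), and for (E2) in case (I), this is a union bound. In the other cases, (E2) always holds by Lemma~\ref{lem:key}(c). For the first choice in~\eqref{eq:choice}, (E3) always holds because $NM>K$. For the second choice, apply Markov's inequality to the number of coins with $\xi_2=1$.

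For (E4), condition on all the coins. They determine which columns are revealed at each time, and each query is a function of the revealed columns. Given these, every hidden column is uniform on the unit sphere of a subspace of dimension at least $n-m$. Hence the conditional mean of $\norm{\mX\mU'}_2^2$ is at most $m\norm{\mX}_2^2/(n-m)$. So (E4) fails with probability at most $6(K+1)mrV/(\Lambda\tau^2(n-m))$, which is below $1/10$ for large $n$.

Suppose that all four events hold. We show by induction that the real and ideal runs coincide. By (E1), the real answer~\eqref{eq:oracle} has the form~\eqref{eq:ideal}. At a far query, both answers equal $\frac2r(\Lambda+\mu)\mX$. At any other query, (E4) shows that both runs compute the same $i$, $j$ and $\tilde\mZ$. By (E2), $\gamma=0$ at $\tilde\mZ$, so $\phi=q+Q+h$ near $\tilde\mZ$. The zero-chain property then confines $\nabla\phi(\tilde\mZ)$ to the first $i+1$ levels of $x$ and the first $j+1$ levels of $y$. If level $i+1$ is still hidden after the query, then $\xi_1=0$ and its contribution cancels in~\eqref{eq:ideal}. The same holds for level $j+1$. So the two answers agree.

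Finally, by (E2)--(E4) and for small $\tau$, the output is far or satisfies $\gamma(x)\le1/2$ and $|y_{\rm last}|<1$. By Lemma~\ref{lem:cut}, it has $\norm{\nabla F}_\nuc\ge1/20$. This happens with probability at least $3/5$.\qed

\subsubsection{Proof of Lemma~\ref{lem:chain}}

Split $y$ into consecutive blocks $y_i=(y_{i,1},\dots,y_{i,M})$ for $i=1,\dots,N$, and put $y_{0,M}=1$. Let $c_1=c_M=1$, and let $c_j=\sqrt M$ for $1<j<M$. With $\Phi(u)=\pi/2+\arctan u$, define
\begin{gather*}
Q(y)=\sum_{i=1}^NQ_i,\qquad Q_i=\frac M2\sum_{j=1}^{M-1}(c_jy_{i,j}-c_{j+1}y_{i,j+1})^2,\\
h(y)=\sum_{i=1}^NP(y_{i-1,M},y_{i,1}),\qquad P(u,v)=\pi+\Psi(-u)\Phi(-v)-\Psi(u)\Phi(v).
\end{gather*}

\textbf{(a)} We have $0\le P\le2\pi$. The partial derivatives of $P$ up to order three are bounded, and so are $u\,\partial_uP$ and $v\,\partial_vP$. Each coordinate appears in at most two summands of $h$, which gives the bounds on $h$. Also $\nabla^2Q\preceq4M^2\mI$.

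\textbf{(b)} The form $Q$ is tridiagonal. Both partial derivatives of $P$ vanish when $u=0$, and
\[
\partial_vP(u,v)=-\frac{\Psi(u)+\Psi(-u)}{1+v^2}\in[-1,0].
\]

\textbf{(c)} Suppose that $G=\norm{\nabla(Q+h)(y)}_2\le1/10$. Put $d_i=\partial_vP(y_{i-1,M},y_{i,1})$ and $d_i'=\partial_uP(y_{i,M},y_{i+1,1})$, with $d_N'=0$. Both numbers are non-positive. The vector $e=(1/c_j)_{j\le M}$ lies in the kernel of $Q_i$, and $\norm e_2\le\sqrt3$. Pairing block $i$ of the gradient with $e$ gives
\[
|d_i|+|d_i'|\le\sqrt3\,G,\qquad\text{and hence}\qquad\norm{\nabla Q_i}_2\le3G.
\]
By the Cauchy--Schwarz inequality, $|c_jy_{i,j}-y_{i,1}|\le\sqrt{2Q_i}$ for all $j$. Thus $\norm{y_i-y_{i,1}e}_2\le\sqrt{6Q_i}$, and
\[
2Q_i=\ip{\nabla Q_i}{y_i-y_{i,1}e}\le3G\sqrt{6Q_i}.
\]
It follows that $|y_{i,M}-y_{i,1}|\le\sqrt{2Q_i}\le3\sqrt3\,G\le1$. Now let $i$ be the first index with $|y_{i,M}|<1$. Then $|y_{i-1,M}|\ge1$ and $|y_{i,1}|\le2$, so $|d_i|\ge1/5$. This contradicts $|d_i|\le\sqrt3/10$.\qed

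\subsubsection{Proof of Lemma~\ref{lem:key}}

For a convex quadratic with minimum value $q(x^*)=0$, the left-hand side of~\eqref{eq:slack} equals $q(x)$.

\textbf{Case (I).} Take one flat coordinate, and put $q(x)=4B(1-x/D)^2$, $\gamma(x)=2x/D$ and $x^*=D$. Then $q\ge B$ when $\gamma\le1$. The other properties follow from $B\le D^2$.

\textbf{Case (II).} Take $2K$ flat coordinates. Put $s=D/\sqrt{2K}$, $x_0=s$, and
\[
q(x)=\frac{8KB}{s^2}\sum_{j=1}^{2K}(x_j-x_{j-1})^2,\qquad\gamma(x)=\frac{2}{sK}\sum_{j>K}x_j,\qquad x^*=(s,\dots,s).
\]
If $\gamma(x)\le1$, then $x_j\le s/2$ for some $j$. The sum in $q$ is then at least $s^2/(8K)$, so $q(x)\ge B$. Also $\norm{x^*}_2=D$, $\norm{\nabla\gamma}_2=\sqrt8/D$, and the Hessian of $q$ has norm at most $128K^2B/D^2\le128a$. Clearly $q$ is a zero-chain.

\textbf{Case (III).} Take $K+1$ thin coordinates and assign them to the $r$ rows cyclically, so that each row has at most $1+K/r$ of them. Let $\norm x_{p,2}$ be the $\ell_p$ norm of the vector of Euclidean norms of these $r$ groups. It equals the Schatten $p$-norm of the matrix that contains only $x$, since the rows of that matrix have disjoint supports. Choose $p=1+\ell$ and let $p'$ be the conjugate exponent. The coordinates of any $\mZ$ satisfy $\norm x_{p,2}\le r^{1/p}\norm{\mZ}_\op\le3\norm{\mZ}_\op$. By \citet{bcl}, the function $\frac12\norm{\cdot}_{p',2}^2$ is strongly convex in $\norm{\cdot}_{p',2}$ with modulus $p'-1=1/\ell$.

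Put $s=D/(3\sqrt{1+K/r})$, $\delta=s/(2K+2)$ and $z_j=3s-2\delta j-x_j$. Define
\[
\psi(x)=\max_{\lambda\ge0,\ \sum_j\lambda_j=1}\Big[\ip\lambda z-\frac\delta2\norm\lambda_{p',2}^2\Big].
\]
This function is convex, and $\max_jz_j-\delta/2\le\psi(x)\le\max_jz_j$. In the spectral norm, it is $1$-Lipschitz and has a $(9\ell/\delta)$-Lipschitz gradient. The gradient equals $-\lambda$, where $\lambda$ is the maximizer.

On the simplex, the partial derivatives of $\frac\delta2\norm\lambda_{p',2}^2$ lie in $[0,\delta]$. The optimality conditions therefore give $\lambda_j=0$ unless $z_j\ge\max_kz_k-\delta$. If $x$ is supported on the first $i$ coordinates, then $z_j\le z_{i+1}-2\delta$ for all $j\ge i+2$. So $\psi$ is a zero-chain.

Let $\chi(u)=\int_0^u\min\{1,\max\{v,0\}\}\,dv$, and put
\[
q(x)=2B\chi(\psi(x)/s),\qquad\gamma(x)=2x_{K+1}/s,\qquad x^*=(3s,\dots,3s).
\]
Then $q$ is a non-negative convex zero-chain with bounded gradient. We have $\psi(x^*)\le0$, so $q(x^*)=0$, and $\norm{\mZ^*}_\op\le3s\sqrt{1+K/r}=D$. If $\gamma(x)\le1$, then $z_{K+1}\ge3s/2$, so $u=\psi(x)/s\ge1$. By convexity of $\psi$,
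\[
\ip{\nabla q(x)}{x-x^*}-q(x)\ge2B\big(u\chi'(u)-\chi(u)\big)=B.
\]
Finally, (III) says that $B\le9s^2/(\ell K)$. Hence $\gamma$ is $\cO(B^{-1/2})$-Lipschitz, and the Lipschitz constant of $\nabla q$ is at most $2B(1/s^2+9\ell/(\delta s))=\cO(1)$.\qed

\subsubsection{Proof of Lemma~\ref{lem:cut}}

\textbf{Star-convexity.} The map $(u,v)\mapsto v+V\Gamma((u-v)/V)$ is convex and non-decreasing in each argument. It is at least $u-(1-\Gamma(1))V$, with equality when $u-v\ge V$. Take $V\ge\max\{V_0,\Lambda D^2\}$. Equality then holds in~\eqref{eq:F} at $\mX^*$ and at $0$. Since $\phi\ge0=\phi(\mZ^*)$, this proves the statements about the minimizer and about $F(0)$. The inequality in \eqref{A3} holds about $\mX^*$ for $\phi(\mX\mU)$ and for every convex function. It is preserved by non-decreasing convex maps and by sums, so it holds for $F$.

\textbf{Smoothness.} The weight $w$ in~\eqref{eq:gradF} varies only where $V\le\Lambda|\mX|^2\le6V$. There, by~\eqref{eq:growth}, the gradient of $\phi(\mX\mU)-\omega(\mX)$ has nuclear norm $\cO(\sqrt{\Lambda V})$ for large $V$. So the variation of $w$ adds $\cO(\Lambda)=\cO(a)$ to the local Lipschitz constant of $\nabla F$. In cases (I) and (II), it adds $\cO(\Lambda^{3/2}/\sqrt V)$ to the third derivative, which is $\cO(1)$ for large $V$.

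\textbf{Gradient bound.} Put $\nu=10^{-4}/B$. First suppose that $(1-w)\Lambda>\nu$, which includes all far points. Then $w<1$, so $\Lambda|\mX|^2\ge V$. By~\eqref{eq:gradF} and the star-convexity of $\phi$,
\[
\norm{\nabla F(\mX)}_\nuc\ge\frac{\ip{\nabla F(\mX)}{\mX-\mX^*}}{\norm{\mX-\mX^*}_2}\ge\frac{2\nu|\mX|(|\mX|-D)}{\sqrt r\,(|\mX|+D)}\ge1
\]
for large $V$.

Now suppose that $(1-w)\Lambda\le\nu$, $\gamma(x)\le1/2$ and $|y_{\rm last}|<1$. Pair~\eqref{eq:gradF} with lifts of unit vectors in the $y$ coordinates, multiplied by $\mU^\top$. These matrices have spectral norm one, so
\[
\norm{\nabla F(\mX)}_\nuc^2\ge\norm[\big]{w\nabla(Q+h)(y)+2\big((1-w)\Lambda+\mu\big)y}_2^2\overset{(a)}\ge\frac{w^2}{100}-8\nu B\overset{(b)}\ge\frac1{400},
\]
where (a) uses Lemma~\ref{lem:chain}(c), $\mu\le\nu$ and $\ip{\nabla(Q+h)(y)}{y}\ge-B$, and (b) uses $w\ge1-\nu$.\qed

\subsection{Proofs of Corollaries~\ref{cor:euclid}--\ref{cor:gap}}\label{proof:cor}

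\textbf{Upper bounds.} It suffices to obtain $\E\norm{\nabla f(\hat x)}_*\le16\eps$ with the stated number of queries in expectation. Indeed, we can replace $\eps$ by $\eps/100$ and stop after ten times the expected number of queries. By Markov's inequality, the failure probability is then at most $0.16+0.1<1/3$. In each case below we run the first phase with budget $\lceil K\rceil$ and apply Theorem~\ref{thm:grad}.

For Corollary~\ref{cor:euclid}, take $K=\kappa^{2/3}(\sqrt a+S)$. Theorem~\ref{thm:gap}(ii) allows
\[
J=\cO\big(1+a\kappa^2/K^2+\kappa\sqrt{S/K}\big)=\cO(\kappa^{2/3}),
\]
and Theorem~\ref{thm:grad}(ii) then uses $\cO(K)$ queries.

For Corollary~\ref{cor:spectral}(i), take $K=\kappa\sqrt{1+S}+\kappa^{2/3}S$. Theorem~\ref{thm:gap}(i) allows $J=\cO(\kappa^2/K+\kappa^{2/3})$, so $J(1+S)=\cO(K)$. For part (ii), note that in the Euclidean norm $\nabla f$ is $L$-Lipschitz and $\norm{x^*}_2\le\sqrt rD$. Take $K=K_r+\kappa^{2/3}S\ge\kappa^{2/3}(1+S)$. The better of the two methods in Theorem~\ref{thm:gap} allows
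\[
J=\cO\big(\min\{\kappa^2/K,\ r\kappa^2/K^2\}+\kappa^{2/3}\big),
\]
and again $J(1+S)=\cO(K)$.

For part (iii), the quantities $a$, $\kappa$ and $S$ grow like $\eps^{-1/2}$, $\eps^{-1/2}$ and $\eps^{-2}$. So $\sqrt a\le\kappa^{2/3}\le S/a$ for small $\eps$. With $K=\kappa^{2/3}S$, Theorem~\ref{thm:gap}(i) allows $J=\cO(a\kappa^2/K+\kappa^{2/3})=\cO(\kappa^{2/3})$, and Theorem~\ref{thm:grad}(iii) uses $\cO(K)$ queries. The upper bound in Corollary~\ref{cor:gap} is Theorem~\ref{thm:grad}(ii).

\textbf{Lower bounds.} Let $c>0$ be a small absolute constant, and let $\kappa$ be so large that $c\kappa^{2/3}\ge1$. Take $K=\lfloor c\kappa^{2/3}(\sqrt a+S)\rfloor$. The left-hand side of~\eqref{eq:cond} is at most $2Cc\kappa^{2/3}$. If $S\ge\sqrt a$, the first term in~\eqref{eq:terms} is at least $\kappa^{2/3}/\sqrt{2c}$. Otherwise the second term is at least $\kappa^{2/3}/(4c^2)$. So \eqref{eq:cond} holds, and the complexity is
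\begin{equation}\label{eq:basic}
\Omega\big(\kappa^{2/3}(\sqrt a+S)\big)\quad\text{for every }r\text{ and }H.
\end{equation}
This completes Corollary~\ref{cor:euclid} and Corollary~\ref{cor:spectral}(iii).

For Corollary~\ref{cor:spectral}(ii), it remains to prove the bound $\Omega(K_r/\sqrt\ell)$. Take $K=\lfloor cK_r/\sqrt\ell\rfloor$. If $K<1+S$, the bound follows from~\eqref{eq:basic}. Otherwise, the left-hand side of~\eqref{eq:cond} is at most $2CK/(1+S)$. The definition of $K_r$ gives $\ell K^2(1+K/r)\le2c^2\kappa^2(1+S)$, so
\[
\kappa^2\ge\frac{\kappa^2}{\ell K(1+K/r)}\ge\frac{K}{2c^2(1+S)}.
\]
Thus \eqref{eq:cond} holds for small $c$.

For Corollary~\ref{cor:gap}, take $K=\lfloor\Delta(\sqrt a+S)/(2C\eps\eta)\rfloor$. For sufficiently large $D$, the construction in Appendix~\ref{proof:lower} applies in case (I). Its initial gap is at most $C\eps\eta(1+K/(\sqrt a+S))$, which is at most $\Delta$ when $\Delta\ge2C\eps\eta$.\qed

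\end{document}
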